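# Skew-bisubmodular flows and membership in polybasic polytopes with known edge directions: a strongly polynomial algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Fujishige and Tanigawa (Math Program 171:87–114, 2018) minimize a skew-bisubmodular function by approximately minimizing an asymmetric $\ell_1$-norm of $x+\partial_\alpha\psi$. Here $x$ ranges over the associated polyhedron and $\psi$ is an auxiliary flow with uniform capacities. We ask whether this norm can be minimized exactly, for arbitrary finite capacities, in a number of steps independent of all numerical data, including the skew. We show that it can. Our algorithm applies to every polytope whose edge directions have at most two nonzero entries, given a linear optimization oracle and a list containing these directions. In particular, membership in such polytopes is strongly polynomial, and so is finding a common point of two skew-bisubmodular polyhedra with different given skews.

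**Keywords** Skew-bisubmodular functions · Polybasic polyhedra · Generalized flows · Strongly polynomial algorithms

**Mathematics Subject Classification** 90C27 · 52B40 · 90C35

## 1 Introduction

Skew bisubmodularity goes back to Huber et al. [10]. Its polyhedral theory is due to Fujishige et al. [8], and Fujishige and Tanigawa [7] used that theory to design combinatorial minimization algorithms.

Let $V$ be a set of $n$ elements. We call the signed copies $v^+,v^-$ of $v\in V$ *literals*, and write $\bar p$ for the opposite of a literal $p$. Let $\chi_v$ be the unit vector of $v$, and put $\chi_{v^\pm}=\pm\chi_v$ and $x(p)=\langle x,\chi_p\rangle$. A set of literals is *consistent* if it contains no opposite pair. Let $\alpha$ assign a positive number to each literal. A real function $f$ on the consistent sets, with $f(\emptyset)=0$, is *$\alpha$-bisubmodular* if
$$f(X)+f(Y)\ge f(X\cap Y)+\int_0^1 f(X\sqcup_tY)\,dt .$$
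Here $X\sqcup_tY$ arises from $X\cup Y$ by deleting each $p$ with $\bar p\in X\cup Y$ and $\alpha(\bar p)>t\alpha(p)$. Writing $[\xi]_+=\max\{\xi,0\}$, define
$$\mathrm P^\alpha(f)=\Big\{x\in\mathbb R^V \Bigm| \forall X:\sum_{p\in X}\alpha(p)x(p)\le f(X)\Big\},\qquad \|x\|_\alpha=\sum_p\alpha(p)[-x(p)]_+ .$$
The *$\alpha$-boundary* of a flow $\psi$ in the complete digraph on the literals is
$$\partial_\alpha\psi=\sum_{(p,q)}\psi(p,q)\Big(\frac{\chi_p}{\alpha(p)}-\frac{\chi_q}{\alpha(q)}\Big).$$

Each scaling phase in [7] approximately solves
$$\min\{\|x+\partial_\alpha\psi\|_\alpha \mid x\in \mathrm P^\alpha(f),\ 0\le\psi\le \psi_{\max}\} \tag{1}$$
with all capacities $\psi_{\max}(p,q)$ equal. Its running time is quadratic in $\beta=\max_p\alpha(p)/\alpha(\bar p)$. We ask whether (1) can be solved exactly for arbitrary finite capacities, in a number of steps polynomial in $n$ alone.

With arbitrary capacities, (1) contains the feasibility problem for flows with gains. Put $\alpha=1$ on the nodes of a network and let $\mathrm P^\alpha(f)$ be a single point. Replace an arc $e=(u,v)$ of gain $\gamma$ by an element $e$ with $\alpha(e^+)=1$ and $\alpha(e^-)=\gamma$, together with the arcs $(e^+,u^+)$ and $(e^-,v^-)$. An answer must therefore cover both generalized flows and bisubmodular function minimization.

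It turns out that only the supports of the edge directions matter. Let $A\subseteq\mathbb R^V$ be a finite set of nonzero vectors, each with at most two nonzero entries. An *$A$-polytope* is a nonempty polytope each of whose edges is parallel to a member of $A$. These are the bounded *polybasic polyhedra* of Fujishige et al. [6]. We assume that $A$ is given, and that an oracle returns an extreme point maximizing any given linear function.

We call an algorithm *strongly polynomial* if its number of oracle calls, arithmetic operations and comparisons is polynomial in $n$ and $|A|$. For rational data we also require all numbers to have length polynomial in that of the explicit input and of the longest extreme point.

**Theorem 1** *Given $\alpha$, $A$, and an optimization oracle for an $A$-polytope $P$, one can compute in strongly polynomial time a point $x^*\in P$, expressed as a convex combination of extreme points, and a vector $w^*$ such that*
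$$-\alpha(v^-)\le w^*(v)\le\alpha(v^+)\quad(\forall v\in V),\qquad \|x^*\|_\alpha=-\max_{x\in P}\langle w^*,x\rangle .$$

Since $\|x\|_\alpha\ge-\langle w^*,x\rangle$ for all $x$, the point $x^*$ minimizes $\|\cdot\|_\alpha$ over $P$. Either $x^*=\mathbf 0$, or $w^*$ separates $\mathbf 0$ from $P$.

**Corollary 1** *For functions given by value oracles together with their skews, each of the following takes a number of evaluations and arithmetic operations polynomial in $n$ alone:*

(i) *solving (1) for arbitrary finite capacities;*

(ii) *finding a common point of $\mathrm P^{\alpha_1}(f_1)$ and $\mathrm P^{\alpha_2}(f_2)$ or a separating hyperplane, where $f_i$ is $\alpha_i$-bisubmodular.*

Strongly polynomial algorithms were known for two kinds of special cases. The first consists of explicit systems with gains. Végh [18] and Olver and Végh [15] solved generalized flow maximization, and Dadush et al. [1] also allowed costs. The second consists of oracle problems without gains, such as submodular [11,17] and bisubmodular [14] function minimization; see Ene and Nguyen [3] for recent bounds. For gains combined with an oracle, we know only of bounds that depend on the numerical data. These come from the ellipsoid method [9], from the generalized independent-flow algorithm of Eguchi et al. [2], and from [7]. We do not treat costs, and we make no attempt to lower the degree of our polynomial, which is large.

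The proof has to deal with two difficulties.

1. Generalized flow algorithms work with nonnegative prices. An explicit system is brought into that form by doubling its vertex set (see [18]), but this needs the individual columns, which an oracle does not provide. We show that the orthant of an optimal dual solution can be found first. The search uses only lexicographic extreme points, and one orthant serves for every $\alpha$.
2. An $A$-polytope has no arc capacities, since parallel edges may have different lengths. Also, as observed in [7], aggregation of elements has no obvious counterpart for skew-bisubmodular functions. We obtain a substitute for an abundant arc by walking along the boundary until one segment more than doubles the excess. Weighted aggregation is then available, because it preserves the class of polybasic polytopes.

Several ingredients are adapted from earlier work. Section 3 uses Schrijver's triangular exchange [17] and lexicographic shortest paths [13,17] on the signed orderings of Fujishige and Iwata [5]. Lemmas 2 and 9 follow ideas of Orlin [16]. In Sect. 4, the collection of implied arcs comes from [11], the quadratic potential from Iwata and Orlin [12], and fitting pairs and abundant arcs from [15,18].

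Section 2 collects three elementary tools. Section 3 finds the orthant, and Sect. 4 solves a one-sided problem in it. Section 5 combines the two solutions.

## 2 Definitions and preliminaries

We assume that $A=-A$ and that $\chi_v\in A$ for all $v$, and we put $m=|A|$. For a polyhedron $R$, let $R_c$ be the set of maximizers of $\langle c,\cdot\rangle$. Put $h(c)=\max_{x\in P}\langle c,x\rangle$. The vector $c|_X$ agrees with $c$ on $X$ and is zero elsewhere.

**Lemma 1** *Let $H\subseteq A$, $R=P+\operatorname{cone}(H)$, $x\in R_c$ and $x'\in R_{c'}$. Then*
$$x'-x\in\operatorname{cone}\{a\in A\mid\langle c,a\rangle\le0\le\langle c',a\rangle\}.$$

*Proof* First let $H=\emptyset$, and put $c_s=(1-s)c+sc'$. Choose $0=s_0<\dots<s_k=1$ such that $P_{c_s}$ is constant on each interval $(s_{i-1},s_i)$, and take $x_i$ in that face. Put $x_0=x$ and $x_{k+1}=x'$. Both $x_i$ and $x_{i+1}$ lie in $P_{c_{s_i}}$. On this face, $x_{i+1}$ maximizes $c'-c$ if $i<k$, and $x_i$ minimizes it if $i=k$.

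The feasible directions at any point of a polytope are generated by vectors parallel to edges. Hence $x_{i+1}-x_i$ is a nonnegative combination of vectors $a\in A$ with $\langle c_{s_i},a\rangle=0\le\langle c'-c,a\rangle$. These have the required signs.

In general, write $x=y+\sum_{a\in H}\mu_aa$ with $y\in P$ and $\mu\ge0$. Then $y\in P_c$, and $\langle c,a\rangle\le0$ for all $a\in H$, with equality if $\mu_a>0$. Write $x'$ likewise. The vectors $a$ with $\mu'_a>0$ and the vectors $-a$ with $\mu_a>0$ have the required signs. □

A vector $c$ is *generic* if $\langle c,a\rangle\ne0$ for all $a\in A$. Then $P_c$ is a single point $y(c)$. For a sequence $\mathbf c=(c_1,\dots,c_k)$, call $a$ *$\mathbf c$-positive* or *$\mathbf c$-negative* according to the first nonzero $\langle c_i,a\rangle$. If every $a\in A$ receives a sign, we identify $\mathbf c$ with a generic vector $c_1+\eta c_2+\eta^2c_3+\cdots$ giving the same signs. A suitable $\eta>0$ is easily computed from the numbers $\langle c_i,a\rangle$. Lemma 1 gives
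$$y(\mathbf c')-y(\mathbf c)\in\operatorname{cone}\{a\in A\mid a\text{ is }\mathbf c\text{-negative and }\mathbf c'\text{-positive}\}, \tag{2}$$
$$y(\mathbf c)\in P_c\quad\text{if every }a\in A\text{ with }\langle c,a\rangle>0\text{ is }\mathbf c\text{-positive}. \tag{3}$$
In particular, $y(\mathbf c)\in P_{c_1}$.

A *mixture* is a list of points, called *entries*, with positive weights summing to one. Suppose that its mean satisfies prescribed bounds on some coordinates. The procedure $\mathsf{Reduce}$ uses Gaussian elimination to move the weights to an extreme point of the set of weights satisfying these bounds. It then drops the entries of weight zero, so that at most $n+1$ remain. The new weights have length polynomial in that of the entries and the bounds, whatever the old weights were.

Suppose next that each entry carries a set of *open tasks*, taken from a finite set $\mathcal T$. A *transfer* consists of the following steps.

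- For some tasks $\tau$, choose an entry $E_\tau$ with the most open tasks among those in which $\tau$ is open.
- Move weight from each $E_\tau$ to new entries whose open tasks are among those of $E_\tau$ and exclude $\tau$. At least one $E_\tau$ must lose all its weight.
- Apply $\mathsf{Reduce}$.

**Lemma 2** *Starting from at most $n+1$ entries, at most $(n+1)|\mathcal T|^2$ transfers can be made in succession.*

*Proof* For each $\tau$, consider the largest number of open tasks of an entry in which $\tau$ is open, and the number of such entries attaining it. A new entry in which $\tau$ is open has a parent in which $\tau$ is open and which has more open tasks. So this pair never increases lexicographically. It decreases when $E_\tau$ disappears, and it has at most $(n+1)|\mathcal T|$ nonzero values. □

## 3 Finding the orthant

A *signed ordering* $L=(p_1,\dots,p_n)$ lists one copy of each element of $V$. We identify it with the sequence $(\chi_{p_1},\dots,\chi_{p_n})$, so that $y(L)$ is defined. We extend $L$ to the order
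$$p_1<_L\dots<_Lp_n<_L\bar p_n<_L\dots<_L\bar p_1$$
of all literals, and denote its intervals by $[p,q]_L$.

**Theorem 2** *For an $A$-polytope given as in Theorem 1, one can compute in strongly polynomial time a mixture of points $y(L_i)$, with mean $x^0$, and a consistent set $W$ such that $W$ is an initial segment of every $L_i$ and contains every literal $p$ with $x^0(p)<0$.*

Note that then $x^0(p)\le0$ for $p\in W$, and $x^0(v)=0$ if neither copy of $v$ is in $W$.

### 3.1 Algorithm description

The basic operation, $\mathsf{Eliminate}(L,q,p)$, reverses one pair of literals while changing only their coordinates.

**Lemma 3** *Let $p<_Lq$, where either both literals lie in the first half of $L$, or $q=\bar p$. In strongly polynomial time one can compute a mixture of points $y(L')$ with the following properties.*

(a) *Each $L'$ has $q<_{L'}p$, and differs from $L$ only by a rearrangement within $[p,q]_L$ and within $[\bar q,\bar p]_L$.*

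(b) *The mean is $y(L)+s\chi_q-s'\chi_p$ with $s,s'\ge0$.*

*Proof* Let $p=p_i$. In the first case let $q=p_k$, and in the second put $k=n+1$. For $i<j\le k$ with $j\le n$, let $L^j$ arise by moving $p_j$ to position $i$. Let $L^{n+1}$ arise by replacing $p_n$ with $\bar p_n$ and moving it to position $i$. Put $g_j=y(L^j)-y(L)$.

If a literal $u$ is interchanged with its predecessor $u'$, a vector $a\in A$ turns from negative to positive only if $a(u)>0>a(u')$. If $p_n$ is replaced with $\bar p_n$, only positive multiples of $-\chi_{p_n}$ do so. By (2), $g_j$ for $j\le n$ is a nonnegative combination of vectors with $a(p_j)>0>a(p_l)$ for some $i\le l<j$. Similarly, $g_{n+1}$ is nonpositive on $p_i,\dots,p_n$ and zero on $p_1,\dots,p_{i-1}$.

We find a convex combination of the $g_j$ that vanishes on $p_{i+1},\dots,p_{k-1}$. If $g_j(p_j)=0$ for some $j<k$, then $g_j=\mathbf 0$, and we take it alone. Otherwise we give $g_k$ coefficient one, obtain nonnegative coefficients for $g_{k-1},\dots,g_{i+1}$ by back substitution, and normalize. The resulting mixture satisfies (b).

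In each $L^j$, either $q$ precedes $p$, or $p$ has moved one place later and the interval $[p,q]$ has shrunk. Repeat the construction for all entries in which $p$ still precedes $q$, and apply $\mathsf{Reduce}$ subject to (b) after each round. At most $n$ rounds are needed. □

The algorithm keeps a mixture of points $y(L)$ with mean $x$. The *exchange graph* on the literals has an arc $(q,p)$ whenever $p<_Lq$ for some entry $L$. With each arc $(q,p)$ it contains the *mirror image* $(\bar p,\bar q)$.

Let $S=\{p\mid x(p)<0\}$, and let $d(p)$ be the distance from $S$ to $p$. The set $W=\{p\mid d(p)<\infty\}$ is an initial segment of every extended ordering. If it is consistent, we are done.

Otherwise put $D=\min_p(d(p)+d(\bar p))$ and $k=\lfloor D/2\rfloor$. Since $d(\bar p)$ is the distance from $p$ to $\bar S=\{\bar q\mid q\in S\}$, the number $D\ge1$ is the distance from $S$ to $\bar S$.

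Fix a numbering of the literals. For $1\le d(p)\le k$, let $\operatorname{par}(p)$ be the least $q$ such that $(q,p)$ is an arc and $d(q)=d(p)-1$. Call $(\operatorname{par}(p),p)$ a *tree arc*. We choose two literals $r,r'$ as follows.

- If $D$ is even, choose $r$ with $d(r)=d(\bar r)=k$, and put $r'=\bar r$.
- If $D$ is odd, call $\{u,u'\}$ a *bridge* when $d(u)=d(u')=k$ and $(u,\bar u')$ is an arc. We allow $u=u'$. Let $\{r,r'\}$, with $r\le r'$, be the lexicographically least bridge.

Let $Q=(q_0,\dots,q_D)$ consist of the tree path from $S$ to $r$, the arc $(r,\bar r')$ if $D$ is odd, and the mirror image of the tree path from $S$ to $r'$. Then $d(q_i)=i$ and $d(\bar q_i)=D-i$.

The *tasks* are the arcs of $Q$, each identified with its mirror image. Thus a task is a tree arc or the arc $(r,\bar r')$. A task $(q,p)$ is *open* in $L$ if $p<_Lq$.

**Algorithm 1** $\mathsf{Orthant}(P)$

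1. Start with a single entry $y(L)$.
2. Compute $S$, $d$ and $W$. If $W$ is consistent, stop. Otherwise compute $Q$.
3. For each task, choose an entry with the most open tasks among those in which it is open. Apply $\mathsf{Eliminate}$ to the task or its mirror image. For the $i$th arc of $Q$, write the resulting change as $s_i\chi_{q_{i-1}}-s'_i\chi_{q_i}$.
4. Find $\xi\ge\mathbf 0$, $\xi\ne\mathbf 0$, with $\xi_is'_i=\xi_{i+1}s_{i+1}$ for $1\le i<D$.
5. For each $i$, move weight $\theta\xi_i$ from the chosen entry to the mixture computed from it. Take $\theta$ largest such that all weights stay nonnegative and $x(p)\le0$ on $S$.
6. Apply $\mathsf{Reduce}$, keeping $x(p)\le0$ on $S$ and the other coordinates zero.
7. If $x(p)=0$ for some $p\in S$, or some task is open in no entry, go to Step 2. Otherwise go to Step 3.

The system in Step 4 has more unknowns than equations, and the absolute values of any solution form a solution. In Step 5 the mean changes by $\theta(\xi_1s_1\chi_{q_0}+\xi_Ds'_D\chi_{\bar q_D})$, where $q_0,\bar q_D\in S$. Hence $S$ never gains a member.

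### 3.2 Analysis

A *stage* is the period between two executions of Step 2. During a stage, $d$, $\operatorname{par}$, $r$ and $r'$ keep their initial values. At its beginning the following conditions hold.

(I1) Every arc $(q,p)$ has $d(p)\le d(q)+1$.

(I2) Every arc $(q,p)$ with $d(p)=d(q)+1\le k$ has $q\ge\operatorname{par}(p)$.

(I3) If $D$ is odd, no bridge is smaller than $\{r,r'\}$.

**Lemma 4** *Under (I1)–(I3), Lemma 3 applies to each open task of an entry $L$, or to its mirror image. The resulting orderings preserve (I1)–(I3), and have no open task that is not open in $L$.*

*Proof* Let $(q,p)$ be a tree arc or the arc $(r,\bar r')$. If $p$ and $q$ lie in the same half of $L$, Lemma 3 applies to the arc or its mirror image. Otherwise $q$ lies in the second half. Then $(q,\bar q)$ is an arc, and so $D\le2d(q)+1$. This is impossible for a tree arc. Hence $q=r$ and $\{r,r\}$ is a bridge. By (I3) we get $r'=r$, that is, $q=\bar p$.

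By (I1), all literals of $[p,q]_L$ have label $d(q)$ or $d(p)$. Likewise, those of $[\bar q,\bar p]_L$ have label $d(\bar p)$ or $d(\bar q)$. Call an arc of a resulting ordering *new* if it is not an arc of $L$. A new arc has both ends in one of the two intervals, so (I1) is preserved.

Suppose that $(q,p)$ is a tree arc. The labels in $[p,q]_L$ are at most $k$, and those in $[\bar q,\bar p]_L$ are at least $D-k$. So no new arc gives a bridge, and any new arc $(q',p')$ with $d(p')=d(q')+1\le k$ lies in $[p,q]_L$. In that case $L$ has the arcs $(q',p)$ and $(q,p')$, and (I2) gives
$$\operatorname{par}(p')\le q=\operatorname{par}(p)\le q'.$$
Moreover $q'\ne q$, since the arc is new. Thus it satisfies (I2) and is not a tree arc.

Suppose that $(q,p)=(r,\bar r')$. Both intervals have labels $k$ and $k+1$, so only bridges need attention. By symmetry, a new bridge $\{u,u'\}$ has $u,\bar u'\in[\bar r',r]_L$. Then $\{u,r'\}$ and $\{r,u'\}$ are bridges of $L$. By (I3), $u\ge r$ and $u'\ge r'$. The new bridge is therefore larger than $\{r,r'\}$. □

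*Proof of Theorem 2* By Lemma 4, every pass through Steps 3–6 of a stage, except possibly the last, is a transfer. So a stage has $\mathrm O(n^3)$ passes by Lemma 2.

By (I1), the distances never decrease from one stage to the next, so they change $\mathrm O(n^2)$ times. They change whenever $S$ shrinks. If a stage leaves them unchanged, a task has disappeared from the graph. By (I2) and (I3), some $\operatorname{par}(p)$ or the least bridge has then increased, and none of these has decreased. Hence there are $\mathrm O(n^4)$ stages. $\mathsf{Reduce}$ keeps all weights of polynomial length. □

## 4 Optimization within an orthant

Fix $t\in V$, and write $R^\downarrow=R-\mathbb R^V_{\ge0}$. A level $\ell\in\mathbb R$ is *feasible* if $\ell\chi_t\in P^\downarrow$. A *witness* for $\ell$ is a pair $(w,x)$ with $w>\mathbf 0$ in every coordinate, $x\in P_w$ and $x\ge\ell\chi_t$.

**Theorem 3** *For an $A$-polytope given as in Theorem 1 and a given feasible level $\ell_0$, one can compute in strongly polynomial time the largest feasible level $\ell^*$, a vector $w^*\ge\mathbf 0$ with $w^*(t)=1$ and $h(w^*)=\ell^*$, and, if $\ell^*>\ell_0$, a witness for $\ell^*$.*

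### 4.1 Conditioning graph

In this section an *arc* is a vector $a\in A$ with $a(p)<0<a(q)$ for some $p,q\in V$. It has *tail* $p$, *head* $q$ and *gain* $a(q)/|a(p)|$. It is *tight* for $w$ if $\langle w,a\rangle=0$. The gain of a path is the product of the gains of its arcs.

The algorithm keeps a feasible level $\ell$ and a set $H$ of arcs. Put
$$R=P+\operatorname{cone}(H),\qquad K=\{w>\mathbf 0\mid\forall a\in H:\langle w,a\rangle\le0\}.$$
The invariant is
$$K\ne\emptyset,\qquad\text{and every }z\in R^\downarrow\text{ with }z\ge\ell\chi_t\text{ lies in }P^\downarrow. \tag{4}$$
It is preserved when $\ell$ increases. It implies that for every $s\ge\ell$,
$$w>\mathbf 0,\ x\in R,\ \langle w,x\rangle=h(w),\ x\ge s\chi_t\ \Longrightarrow\ (w,x)\text{ is a witness for }s. \tag{5}$$
Indeed, some point of $P$ dominates $x$, and it must equal $x$.

Since $K\ne\emptyset$, no cycle of $H$ has gain above one. Let $g(p,r)$ be the largest gain of a path in $H$ from $p$ to $r$, with $g(p,p)=1$ and with $g(p,r)=0$ if there is no path. Then $w(p)\ge g(p,r)w(r)$ for all $w\in K$.

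Suppose that an arc $a$ lies on a cycle of gain one. Then $-a\in\operatorname{cone}(H)$, and we *aggregate* along $a$. Let $u\ne t$ be one end of $a$ and $u'$ the other. Let $\pi$ add $|a(u')/a(u)|\,x(u)$ to $x(u')$ and delete coordinate $u$. Its kernel is $\mathbb Ra$. The polytope $\pi P$ has its edge directions in $\pi A$, and $\ell$ is feasible for it.

We solve the problem for $\pi P$ recursively. Price vectors are lifted by $\pi^\top$, and the point of a witness is lifted by putting $x(u)=0$. The lifted point lies in $P+\mathbb Ra\subseteq R$, so the lifted pair is a witness by (5). If the recursive call does not raise $\ell$, we retain the current witness, if any.

From now on suppose that $H$ has no cycle of gain one. A generic $c\in K$ is called *interior*. The vector $w^0(p)=\max_rg(p,r)$ lies in $K$, and its tight arcs in $H$ are acyclic. If an ordering $L^0$ of $V$ puts their tails before their heads, then $c^0=(w^0,L^0)$ is interior. So is $c^v=(g(\cdot,v),c^0)$ for each $v\in V$. Define
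$$M(v)=y(c^v)(v),\qquad M_\ell=M-\ell\chi_t .$$

**Lemma 5** *Every interior $c$ satisfies $y(c)\le M$.*

*Proof* Scale $c$ so that $c(v)=1$; then $c\ge g(\cdot,v)$. Let $a$ be $c^v$-positive with $a(v)<0$. Since $\langle g(\cdot,v),a\rangle\ge0$, the other entry of $a$ is positive, and hence $\langle c,a\rangle\ge0$. So $a$ is not $c$-negative, and (2) gives $y(c^v)(v)\ge y(c)(v)$. □

A *fitting pair* $(w,x)$ consists of $w\in K$ and $x\in R_w$ with an expression
$$x=\sum_i\lambda_i\,y(w,L_i)+\sum_{a\in H}\mu_aa. \tag{6}$$
Here the $\lambda_i$ are convex coefficients, the $L_i$ are orderings of $V$, and $\mu\ge0$ is supported on tight arcs. $\mathsf{Reduce}$ applies to $(\lambda,\mu)$ as well, so we keep at most $n+1$ terms. The *excess* at level $s$ is
$$\operatorname{ex}_s(w,x)=\sum_vw(v)\,[x(v)-s\chi_t(v)]_+ .$$

**Lemma 6** *Let $w\in K$, and let $a$ be an arc with head $q$. Suppose that $x,x+\theta a\in R_w$ and $\theta w(q)a(q)>\operatorname{ex}_\ell(w,x)$. Then adding $a$ to $H$ preserves (4).*

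*Proof* The arc $a$ is tight, so $w$ remains in $K$. Translate $P$ so that $\ell=0$. Let $z\ge\mathbf 0$ lie in $R^\downarrow+\operatorname{cone}(a)$, and take the least $\theta'\ge0$ with $x'=z-\theta'a\in R^\downarrow$.

Suppose $\theta'>0$. Then $x'\in(R^\downarrow)_{w'}$ for some $w'\ge\mathbf 0$ with $\langle w',a\rangle>0$. Put $\rho(v)=w'(v)/w(v)$ and $T=\{v\mid\rho(v)<\rho(q)\}$. The set $T$ contains the tail of $a$ but not its head.

By Lemma 1 applied to $R^\downarrow$, the vector $x+\theta a-x'$ is a nonnegative combination of vectors $b\in A$ with $\langle w',b\rangle\le0\le\langle w,b\rangle$. We claim that each has $\langle w|_T,b\rangle\ge0$. This is clear unless its support consists of some $u\in T$ and some $u'\notin T$. In that case $b(u)<0$ would give $w(u')b(u')\ge w(u)|b(u)|$. Since $\rho(u')>\rho(u)\ge0$, we would get $\langle w',b\rangle>0$. This proves the claim.

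Consequently
$$0\le\langle w|_T,x'\rangle\le\langle w|_T,x+\theta a\rangle\le\operatorname{ex}_0(w,x)-\theta w(q)a(q)<0,$$
a contradiction. Hence $z\in R^\downarrow$, and (4) applies. □

### 4.2 Algorithm description

Put $N=n^2m$ and $\varepsilon=2^{-N-3}$. We first state the two subroutines, which are proved in Sect. 4.3. The first is called $\mathsf{Balance}$.

**Lemma 7** *Let $s\in\mathbb R$, and let $(\hat w,\hat x)$ be a fitting pair with $\hat w(v)(\hat x(v)-s\chi_t(v))\le1$ for all $v$. In strongly polynomial time one can find a fitting pair $(w,x)$ with $w\le\hat w$ and one of the following outcomes.*

- Success: *$x\ge s\chi_t$.*
- Stall: *$\operatorname{ex}_s(w,x)\le\varepsilon$, and some $r$ has $\hat x(r)<s\chi_t(r)$ and $w(r)=\hat w(r)$.*

**Lemma 8** *Given a fitting pair $(w,x)$ and $v\in V$ with $w(v)M_\ell(v)>2^N\operatorname{ex}_\ell(w,x)$, one can find in strongly polynomial time an arc $a\notin H$ whose addition preserves (4).*

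We choose the initial prices so that a stall leads to Lemma 8. Define
$$\kappa(r)=\max_v g(v,r)[M_\ell(v)]_+,$$
$$Z=\{r\mid\kappa(r)=0\},\qquad U=\{r\mid\kappa(r)=g(t,r)M_\ell(t)>0\}.$$
If $t\in Z$, put $w^*=g(\cdot,t)$. Lemma 5 gives
$$h(w^*)=\langle w^*,y(c^t)\rangle\le\langle w^*,M_\ell\rangle+\ell\le\ell.$$
Every feasible level is at most $h(w^*)$, so $\ell=\ell^*=h(w^*)$.

Suppose $t\notin Z$. Put $\hat w=1/\kappa$ outside $Z$ and $\hat w=\Omega c^0$ on $Z$. Here $\Omega$ is so large that, whenever the support of $a\in A$ meets $Z$ in exactly one element, $\langle\hat w,a\rangle$ has the sign of that entry. An arc of $H$ from $p$ to $q$ with gain $\gamma$ satisfies $\kappa(q)\ge\gamma\kappa(p)$. Hence no arc of $H$ enters $Z$, and $\hat w\in K$.

Let $b=y(\hat w,c^0)$. This equals $y(\hat w,L)$ when $L$ sorts $V$ by decreasing $c^0/\hat w$. By (3), $b$ maximizes $c^0|_Z$ over $P$, and the maximum is nonnegative because $\ell$ is feasible. On the other hand, $b\le M\le0$ on $Z$. Thus $b=0$ on $Z$.

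For $r\in U$ we have $\kappa(r)\ge g(t,r)\kappa(t)\ge g(t,r)M_\ell(t)=\kappa(r)$. So a highest-gain path from $t$ to $r$ is tight, and
$$\hat x=b+\sum_{r\in U\setminus\{t\}}[-b(r)]_+\Big(\chi_r-\frac{\chi_t}{g(t,r)}\Big)$$
forms a fitting pair with $\hat w$. It is nonnegative on $Z\cup(U\setminus\{t\})$. By Lemma 5, it satisfies the hypothesis of Lemma 7 for every $s\ge\ell$.

**Algorithm 2** $\mathsf{Maximize}(P,t,\ell)$

1. Put $H:=\emptyset$.
2. If $H$ has a cycle of gain one, aggregate, recurse, and return the lifted output.
3. If $t\in Z$, return $\ell$, $g(\cdot,t)$ and the latest witness.
4. Put $s_1:=\ell$ and $s_2:=\ell+(n+1)\kappa(t)$. To *test* $s$, run $\mathsf{Balance}$ from $(\hat w,\hat x)$ at level $s$. Put $s_1:=s$ on success and $s_2:=s$ on a stall.
5. Test $s_2$. Test $\hat x(t)$ if it lies in $(s_1,s_2)$. Then test midpoints until $s_2-s_1\le\varepsilon\kappa(t)$.
6. Put $\ell:=s_1$, and let $(w,x)$ be the output of the test of $s_2$. If $w(v)M_\ell(v)\ge1/2$ for some $v$, add an arc by Lemma 8. Go to Step 2.

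*Proof of Theorem 3* By (5), every success yields a witness, so $\ell$ stays feasible. The first test stalls, because every $x\in R$ has $\langle\hat w,x\rangle\le\langle\hat w,\hat x\rangle\le\ell\hat w(t)+n$. In Step 6 we have $\operatorname{ex}_\ell(w,x)\le2\varepsilon$, so Lemma 8 applies. Hence the output is correct.

At most $m$ arcs are added before an aggregation, and there are fewer than $n$ aggregations. It remains to count the *idle* iterations, which add no arc.

Consider an idle iteration leading from $\ell$ to $\ell'$. Let $r$ be given by the stall at $s_2$. Then $r\notin Z$. If $v$ attains the maximum defining $\kappa(r)$, then
$$w(v)\ge g(v,r)w(r)=g(v,r)/\kappa(r)=1/M_\ell(v).$$
Since the iteration is idle, $v=t$ and $M_{\ell'}(t)<M_\ell(t)/2$. Thus $r\in U$. This forces $r=t$ and $\hat x(t)<s_2$, and Step 5 then ensures $\hat x(t)\le\ell'$.

Also $\hat w(t)=1/M_\ell(t)$, and the feasibility of $\ell$ gives
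$$\ell\hat w(t)\le\langle\hat w,\hat x\rangle\le n-1+\hat w(t)\hat x(t).$$
With $\Gamma=M(t)-\hat x(t)$, we have shown that
$$M_\ell(t)>0,\qquad \Gamma\le nM_\ell(t),\qquad M_{\ell'}(t)\le\min\{\Gamma,\ M_\ell(t)/2\}.$$
So at most $2+\log_2n$ consecutive idle iterations have the same $\hat x$.

In a run of idle iterations, $H$, $c^0$, $M$ and $Z$ are fixed, and $U$ can only shrink. Each $\kappa(r)$ is the maximum of a constant and $g(t,r)M_\ell(t)$. Each ratio $\kappa(p)/\kappa(q)$ with $p,q\notin Z$ is therefore monotone in $\ell$. Hence the sign of each $\langle\hat w,a\rangle$ changes at most twice. These signs and $U$ determine $\hat x$. So the run has length $\mathrm O(m\log 2n)$.

Finally we bound the lengths of the numbers. The original arcs along which we have aggregated form a forest. Hence each nonzero entry of the composite of the maps $\pi$ is a product of at most $n$ original gains. So $g$, $c^v$, $M$ and $\hat x$ have polynomial length, independently of $\ell$. In one iteration $\ell$ is replaced by an affine function of itself whose coefficients have polynomial length. Its length therefore grows only additively. □

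### 4.3 Descent paths and proofs of Lemmas 7 and 8

Given a fitting pair and a set $T\subseteq V$, the *descent path for $T$* is the polygonal path of pairs $(w,x)$ obtained by repeating the following steps.

(D1) If a tight arc $a\in H$ leaves $T$, follow the ray $x+\theta a$, $\theta\ge0$, and end the path.

(D2) Otherwise decrease to zero, one at a time, the coefficients $\mu_a$ of the arcs entering $T$. Then, in one $L_i$ at a time, move $T$ behind $V\setminus T$ by interchanging adjacent elements from opposite sides.

(D3) Lower the prices on $T$ by a common factor until another arc of $A$ leaving $T$ becomes tight. Move $T$ to the front of each $L_i$, keeping the order within $T$ and within $V\setminus T$.

Step (D3) changes the sign of no $a\in A$ with respect to $(w,L_i)$, even if it is stopped early at lower prices. Arcs with $\mu_a>0$ stay tight, and $w$ stays in $K$. Thus $x$ is fixed in (D3), and (6) remains valid.

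By (2), each change of $x$ is a segment in $R_w$ in the direction of a tight arc leaving $T$. Each such arc is tight at only one price vector on the path. Hence there are at most $(n+1)m$ bounded segments on which $x$ changes. Stopping inside a segment adds at most one term to (6).

*Proof of Lemma 7* Write $e(v)=w(v)(x(v)-s\chi_t(v))$ and $\Phi=\sum_v[e(v)]_+^2$. Initially $\Phi\le n$. We repeat the following step while some $e(v)$ is negative and $\operatorname{ex}_s(w,x)>\varepsilon$.

Let $\delta=\max_ve(v)$. Among the numbers $[e(v)]_+$ there are consecutive values $e_1<e_2$ with $e_2-e_1\ge\delta/n$. Put $T=\{v\mid e(v)\ge e_2\}$ and $\Delta=\delta/(2n)$. Follow the descent path for $T$ until $\sum_{v\in T}e(v)$ has decreased by $\Delta$.

Each $e(v)$ with $v\in T$ decreases but keeps at least half its value. Hence the path reaches this point, and prices fall by a factor of at most two. Outside $T$ the values increase, by at most $\Delta$ in total. So $\Phi$ decreases by at least
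$$(2e_2\Delta-\Delta^2)-(2e_1\Delta+\Delta^2)\ge\frac{\delta^2}{2n^2}\ge\frac{\Phi}{2n^3}.$$

We then round, with $\eta=1/(16n^4)$. Let $\tilde w(v)$ be the least number of the form $\hat w(v)(1+\eta)^{-j}$, $j\in\mathbb Z_{\ge0}$, that is at least $w(v)$. Let $w'$ be the largest vector with $w'\le\tilde w$ and $\langle w',a\rangle\le0$ for all arcs $a$ with $\langle w,a\rangle\le0$. It is found by a highest-gain path computation, and
$$w\le w'\le\min\{(1+\eta)w,\hat w\}.$$
Tight arcs stay tight. Sorting $L_i$ stably by decreasing $w/w'$ gives $L'_i$ with $y(w',L'_i)=y(w,L_i)$. We replace $w$ and the $L_i$ by $w'$ and the $L'_i$.

Finally we apply $\mathsf{Reduce}$. We keep $e(v)\ge0$ wherever this holds, and we bound each $e(v)$ above by $[e(v)]_+$ rounded up to a multiple of $\eta\varepsilon$.

Let $\Phi'$ be the potential after the whole step. Since $\varepsilon<\sqrt{n\Phi}$,
$$\sqrt{\Phi'}\le(1+\eta)\Big(1-\frac1{4n^3}\Big)\sqrt\Phi+\sqrt n\,\eta\varepsilon\le\Big(1-\frac1{8n^3}\Big)\sqrt\Phi .$$
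So there are $\mathrm O(n^3\log(n/\varepsilon))$ steps. The exponents $j$ are therefore polynomially bounded, and both roundings take polynomially many arithmetic operations and comparisons. After each step, every price is some $\tilde w(p)$ divided by a product of at most $n$ gains. Thus the prices have polynomial length, and by $\mathsf{Reduce}$ so do the coefficients in (6).

A nonnegative $e(v)$ never becomes negative. If $e(r)<0$ at the end, then $e(r)$ was negative throughout. Hence $r$ never belonged to $T$, and $w(r)=\hat w(r)$. □

*Proof of Lemma 8* Let $c=c^v$, and sort $V$ as $v_1,\dots,v_n$ by decreasing $w/c$. For $j=1,\dots,n-1$, follow the descent path for $T=\{v_1,\dots,v_j\}$ until the common ratio of price to $c$ on $T$ equals that of $v_{j+1}$.

Consider a tight arc $a$ leaving $T$. The ratio at its tail is at least that at its head, so $\langle c,a\rangle\ge0$. Since $c$ is interior, $a\notin H$. In particular, (D1) never occurs. The final price vector is a multiple of $c$, and $R_c=\{y(c)\}$. Thus we move from $x$ to $y(c)$ along at most $N$ segments.

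Consider one of them, from $x'$ to $x'+\theta a$ at prices $w'$, and let $q$ be the head of $a$. We have $w'\le w$ and $w'(q)=w(q)$. If Lemma 6 does not apply to this segment, then
$$\theta w(q)a(q)\le\operatorname{ex}_\ell(w',x')\le\operatorname{ex}_\ell(w,x').$$
So $\operatorname{ex}_\ell(w,\cdot)$ at most doubles along it. If this happened on every segment, we would obtain
$$w(v)M_\ell(v)\le\operatorname{ex}_\ell(w,y(c))\le2^N\operatorname{ex}_\ell(w,x),$$
contrary to the hypothesis. Hence Lemma 6 applies to some segment, and we return its arc. Each price vector at which $x$ changes is $w$ or has the form $\min\{w,\theta c\}$, with $\theta$ determined by one ratio or one tight arc. So all numbers have polynomial length. □

## 5 Proofs of Theorem 1 and Corollary 1

The point supplied by Theorem 3 may have positive coordinates. We remove them with the help of Theorem 2 and the following lemma.

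**Lemma 9** *Let $W\subseteq V$, and let $F:2^W\to\mathbb R^W$ be given by an oracle. Suppose that $F(\emptyset)\le\mathbf 0$ and that $F(X\cup\{u\})(v)\le F(X)(v)$ whenever $v\ne u$. In strongly polynomial time one can find a mixture of points $F(X)$ with mean $x\le\mathbf 0$ such that $x(v)<0$ only if $v$ belongs to every $X$ in the mixture.*

*Proof* Start with $X=\emptyset$ and keep $x\le\mathbf 0$. The open tasks of $X$ are the elements of $W\setminus X$. Let $U$ be the set of tasks open in some entry. If $x=0$ on $U$, stop.

Otherwise choose an entry $X_u$ for each $u\in U$ as in a transfer. Let $G$ be the $U\times U$ matrix whose column $u$ is the restriction of $F(X_u\cup\{u\})-F(X_u)$. Its off-diagonal entries are nonpositive. A matrix of this kind whose leading principal minors are positive has a nonnegative inverse [4]. Let $G_1$ be the largest leading block of $G$ with positive leading principal minors; it may be empty.

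If $G_1=G$, let $\xi\ge\mathbf 0$ solve $G\xi=-x$ on $U$, and restrict $\theta$ to $[0,1]$. Otherwise let $z\le\mathbf 0$ be the part of the next column that lies in the rows of $G_1$, and put $\xi=(-G_1^{-1}z,1,\mathbf 0)\ge\mathbf 0$. Then $G\xi\le\mathbf 0$, because the next leading minor is nonpositive.

Move weight $\theta\xi_u$ from $X_u$ to $X_u\cup\{u\}$, with $\theta$ as large as possible. The coordinates outside $U$ do not increase, so $x\le\mathbf 0$ persists. Either $x$ becomes zero on $U$ and we stop, or some $X_u$ loses all its weight. In the latter case we apply $\mathsf{Reduce}$ subject to $x\le\mathbf 0$. Lemma 2 bounds the number of repetitions. □

*Proof of Theorem 1* Compute $x^0=\sum_i\lambda_iy(L_i)$ and $W$ by Theorem 2. After reflecting coordinates, and exchanging the corresponding values of $\alpha$, we may assume that $W$ consists of positive literals. We regard it as a subset of $V$. Then $x^0\le\mathbf 0$, and $x^0=0$ outside $W$. Put
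$$\nu=\min_{x\in P}\sum_v\alpha(v^+)[-x(v)]_+ .$$

*The dual solution.* Let $B=1+\max_{x\in P}\|x\|_\infty$. Add a coordinate $t$, and put
$$\hat P=(P\times\{0\})+\sum_v[0,B]\,(\chi_v-\alpha(v^+)\chi_t).$$
Each edge of a Minkowski sum is parallel to an edge of a summand, so $\hat P$ is polybasic with known directions. Its largest feasible level is $-\nu$. Apply Theorem 3 with $\ell_0=-B\sum_v\alpha(v^+)<-\nu$. We obtain $(w',1)\ge\mathbf 0$ with
$$h(w')+B\sum_v[w'(v)-\alpha(v^+)]_+=-\nu .$$
By the choice of $B$, the vector $w^*(v)=\min\{w'(v),\alpha(v^+)\}$ satisfies $h(w^*)\le-\nu$.

*Decomposing the witness.* We also obtain a witness $(w,z)$ for $-\nu$. Apply Theorem 2 to the polytope $\hat P_w-z$, which contains $\mathbf 0$. Let $z'$ and $W'$ be the output, and put $c=\sum_{v^\sigma\in W'}w(v)\chi_{v^\sigma}$.

Every edge direction $a$ of this polytope has a support $\{u,v\}$ with $w(u)|a(u)|=w(v)|a(v)|$. So $\langle c,a\rangle>0$ implies that $a(p)\ge0$ on $W'$, with at least one strict inequality. Such an $a$ is positive for every signed ordering that begins with $W'$. Hence every entry of the mixture maximizes $c$, and
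$$0\le\langle c,z'\rangle=-\sum_vw(v)|z'(v)|.$$
Thus $z'=\mathbf 0$.

We have now written $z$ as a mixture of extreme points of $\hat P$ that maximize positive generic objectives. Let $c_j$ be the restrictions of these objectives to $V$, and let $\lambda'_j$ be the weights. Since $z\ge-\nu\chi_t$, the point $x^1=\sum_j\lambda'_jy(c_j)\in P$ satisfies $\sum_v\alpha(v^+)[-x^1(v)]_+\le\nu$.

*The primal solution.* For $X\subseteq W$ define
$$F(X)=\sum_{i,j}\lambda_i\lambda'_j\,y(c_j|_X,L_i).$$
Then $F(\emptyset)=x^0$. We derive three further properties from (2).

(a) $F(X)(v)=0$ for $v\notin W$. Let $a$ be $L_i$-negative and $(c_j|_X,L_i)$-positive. Then $a(u)>0$ for some $u\in X$. Since $W$ is an initial segment of $L_i$, the other support element of $a$ must lie in $W$.

(b) $F(X)(v)\ge x^1(v)$ for $v\in X$. Let $a$ be $(c_j|_X,L_i)$-positive with $a(v)<0$. Its other support element must lie in $X$. So $\langle c_j,a\rangle\ge0$, and $a$ is not $c_j$-negative.

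(c) $F(X\cup\{u\})(v)\le F(X)(v)$ for distinct $u,v\in W$. A vector $a$ that turns from negative to positive when $u$ is added has $a(u)>0$. If also $a(v)>0$, it was positive before.

By (c), Lemma 9 applies to the coordinates in $W$. Let $x^*\in P$ be the mean of the resulting mixture. By (a) and (b), $\min\{x^1,\mathbf 0\}\le x^*\le\mathbf 0$. Therefore
$$\|x^*\|_\alpha\le\nu\le-h(w^*)\le\|x^*\|_\alpha. \qquad\square$$

*Remark* The reflections depend only on $W$, which was computed without reference to $\alpha$. So one orthant contains both $w^*$ and $-x^*$ for every choice of the weights $\alpha$.

*Proof of Corollary 1* We use the greedy algorithm of [8]. Given $c$, choose a signed ordering with
$$\frac{c(p_1)}{\alpha(p_1)}\ge\dots\ge\frac{c(p_n)}{\alpha(p_n)}\ge0 .$$
Then the point $y$ defined by $\alpha(p_i)y(p_i)=f(\{p_1,\dots,p_i\})-f(\{p_1,\dots,p_{i-1}\})$ is an extreme point of $\mathrm P^\alpha(f)$ maximizing $c$.

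Let $A_\alpha$ consist of the vectors $\chi_p$ and $\chi_p/\alpha(p)-\chi_q/\alpha(q)$ for literals $p\ne q$. It has $\mathrm O(n^2)$ members. For generic $c$, the maximizer depends only on the signs of $c$ on $A_\alpha$. Hence $\mathrm P^\alpha(f)$ is an $A_\alpha$-polytope.

For (i), the points $x+\partial_\alpha\psi$ form the sum of $\mathrm P^\alpha(f)$ and segments parallel to members of $A_\alpha$. This is again an $A_\alpha$-polytope. For (ii), use the $(A_{\alpha_1}\cup A_{\alpha_2})$-polytope $\mathrm P^{\alpha_1}(f_1)-\mathrm P^{\alpha_2}(f_2)$. In both cases the oracle optimizes over each summand separately, so every extreme point comes with its decomposition. The convex combination in Theorem 1 then gives $(x,\psi)$ in (i). In (ii) it gives a common point if $x^*=\mathbf 0$, and otherwise $w^*$ separates the two polyhedra. □
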